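# Constrained MDPs with Hard Stopping: Logarithmic Regret at Every Budget and Its Worst-Case Price

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic MDPs in which interaction ends after $T$ episodes or when total cost exceeds $B=bT$. No null action or feasible policy is assumed. The best known regret bound has order $\sqrt T$ and exceeds the lower bound by a factor $\sqrt S$ and burn-in terms. We give one polynomial-time algorithm with two guarantees. On every MDP, its regret against the LP value $Tv$ is $\widetilde O(H\sqrt{SAT}(\sqrt v+v/\sqrt b))$, which matches the lower bound. On generic MDPs, its expected regret against the optimal dynamic strategy is $O(\log T)$ uniformly over all budgets, including degenerate ones. We also determine what happens on the exceptional MDPs, where LP-optimal policies tie in their means but differ in cost variance. Among learners with worst-case regret $\widetilde O(T^{1-\beta})$, the best regret exponent on a fixed MDP with noisy rewards and no free reward is exactly $0$, $(2\beta-\frac12)_+$ or $\beta$. An explicit variance condition decides which.

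## 1 Introduction

A learner with a total budget pays twice for a mistake: it loses reward now, and it may have to stop early. Anonymous (2026) formalized this as a constrained MDP with hard stopping. With $S$ states, $A$ actions, horizon $H$ and per-episode LP value $v$, their algorithm AOGD has regret

$$\widetilde O\Big(H^2S\sqrt{AT}+vHS\sqrt{AT/b}+H^{3/2}\sqrt{T/b}+\frac{vH^3S^2A}{b}+\frac{H^2}{b}\Big).\tag{1}$$

They also prove a worst-case lower bound of $\Omega(H^2\sqrt{SAT/b})$.

That lower bound uses instances that change with $T$, so it leaves open whether $\sqrt T$ is necessary on a fixed MDP. An analysis through the LP cannot settle this question. At some budgets, even the optimal informed strategy falls $\Theta(\sqrt T)$ short of the LP.

**Our Model.** We keep the protocol of Anonymous (2026) and compete directly with the optimal informed strategy.

**Our Results.**

1. *Tolerant Re-solving* (TRS) removes the extra $\sqrt S$ and the burn-in from (1). The same algorithm has $O(\log T)$ expected regret at every budget on generic MDPs (Theorem 5.1).
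2. We give a formula for the optimal informed value that is accurate to $O(\log T)$ (Theorem 5.2).
3. We find the exact trade-off between the worst-case exponent and the fixed-instance exponent (Theorems 6.1 and 7.1). For MDPs with noisy rewards and no free reward, it shows that TRS is logarithmic at all budgets whenever any minimax-rate learner can be.

## 2 Related work

**Bandits with knapsacks.** Badanidiyuru et al. (2018) found the worst-case rate. Logarithmic bounds are known under non-degeneracy (Flajolet and Jaillet, 2015), for deterministic consumption (Wu et al., 2015), and against the best fixed distribution when a single arm is optimal (Sankararaman and Slivkins, 2021). The last paper also simulates null rounds by skipping them, as we do.

**CMDPs.** Brantley et al. (2020) treat knapsack constraints with a null action and budgets of order at least $\sqrt T$. Liu et al. (2026) obtain near-optimal sample complexity for online CMDPs without hard stopping. The closest work is Anonymous (2026), from which we take the use of the budget to bound total cost variance. Our planner uses the monotone bonuses of Zhang et al. (2021) and the doubling batches and profile counting of Zhang et al. (2024). The improved dependence on $S$ comes from adapting those tools.

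**Re-solving.** Re-solving with thresholds overcomes degeneracy in allocation problems with known models (Arlotto and Gurvich, 2019; Bumpensanti and Wang, 2020; Vera et al., 2021). Those analyses compare with an offline benchmark built on exogenous arrivals. Here the noise depends on the policy, so we build a Gaussian potential instead. Yan et al. (2024) use a Gaussian correction to a degenerate LP for restless bandits with known dynamics.

| Algorithm | Worst case, leading terms | Fixed MDP, all budgets |
|---|---|---|
| AOGD | $H^2S\sqrt{AT}+(vHS\sqrt A+H^{3/2})\sqrt{T/b}$ | no separate bound |
| TRS | $H\sqrt{SAT}(\sqrt v+v/\sqrt b)$ | $\log T$ on type I |
| Variance-averse TRS | $\mathrm{poly}(H,S,A)(1+v/b)T^{1-\beta}$ | optimal exponent on types I–III |

*Table 1: Regret under hard stopping. Worst-case entries omit logarithms. The types are defined below.*

## 3 Preliminaries

Per-step rewards and costs lie in $[0,1]$. Let $\Pi$ be the set of deterministic Markov policies. Write $R(\pi)$ and $C(\pi)$ for the means of the episode totals $G^r$ and $G^c$. The learner picks a policy in $\Pi$ before each episode, possibly at random. The budget is $B=bT$ with $0<b\le H$. An episode that takes total cost above $B$ ends the interaction and earns nothing. The total credited reward is $\mathsf{Rew}$.

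We add a stage $0$ with one state, one action, and no reward or cost, whose transition draws the initial state. A *row* is a triple $e=(h,s,a)$, with means $r_e,c_e$ and next-state law $P_e$. Theorem 5.1(a) needs only that these are the conditional means and law given the past. All other results assume that each row has a fixed joint law of reward, cost and next state, sampled afresh at each visit.

**Idle rounds.** Let $\bot$ denote a round in which nothing is executed, so $R(\bot)=C(\bot)=0$. Put $\bar\Pi=\Pi\cup\{\bot\}$. Our algorithms run $T$ rounds, and an idle round only advances an internal counter. Any physical episodes left afterwards are played arbitrarily, which cannot reduce the credited reward. So no null action is required.

**Benchmarks.** Let $f(x)$ be the largest mean reward of a mixture over $\bar\Pi$ with mean cost at most $x$, and let $v=f(b)$. Let $\mathrm{OPT}$ be the best expected credited reward of a strategy that knows the MDP. Our results hold whether or not this strategy may use history within an episode. Set

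$$\mathrm{Reg}_{\rm LP}=Tv-\mathsf{Rew},\qquad \mathrm{Reg}_{\rm HS}=\mathrm{OPT}-\mathsf{Rew}.$$

Total cost never exceeds $B+H$, so concavity gives $\mathrm{OPT}\le Tf(b+H/T)\le Tv+Hv/b$.

For a *price* $\theta\in[0,1]$, define

$$g(\theta)=\max_{\pi\in\bar\Pi}\{(1-\theta)R(\pi)-\theta C(\pi)\},\qquad \mathrm{gap}_\theta(\pi)=g(\theta)-(1-\theta)R(\pi)+\theta C(\pi).$$

The gap is $2H$-Lipschitz in $\theta$. Also put $D(\pi)=f(C(\pi))-R(\pi)\ge0$.

**Kinks.** Call the MDP *costly* if $f(0)=0$, meaning that no policy earns reward for free. Setting aside the trivial case $f\equiv0$, we then have

$$f(x)=\sum_{i=1}^m\omega_i\min\{x,\kappa_i\},\qquad \omega_i>0,\quad 0<\kappa_1<\dots<\kappa_m\le H.$$

For $0\le j\le m$, the slopes are $\lambda_j=\sum_{i>j}\omega_i$ and the *breakpoints* are $\theta_j=\lambda_j/(1+\lambda_j)$. We add the breakpoint $\theta_{-1}=1$ and put $\Lambda=1+\lambda_0$. Every gap is affine in $\theta$ between consecutive breakpoints.

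Let $\Delta$ be the smallest positive number among

- the number $1$;
- $\mathrm{gap}_{\theta_j}(\pi)$, for $-1\le j\le m$ and $\pi\in\bar\Pi$;
- $|C(\pi)-\kappa_i|$, for $1\le i\le m$ and $\pi\in\bar\Pi$ with $D(\pi)=0$.

In particular, $\kappa_1\ge\Delta$ and $m\le H/\Delta$.

Let $\Pi_i$ contain the policies in $\Pi$ with $C(\pi)=\kappa_i$ and $D(\pi)=0$. Write $\sigma^2(\pi)$ for the variance of $G^c$, and $\sigma_i^2=\min_{\pi\in\Pi_i}\sigma^2(\pi)\le H\kappa_i$. Kink $i$ is *tied* if $\sigma^2$ is not constant on $\Pi_i$. A costly MDP has

- **type I** if no kink is tied;
- **type II** if some kink is tied and every tied kink has $\sigma_i>0$;
- **type III** if some tied kink has $\sigma_i=0$.

Type I is generic. Positive mean costs make an MDP costly. For almost every vector of mean rewards, policies with equal $R$ have equal occupancy measures, and hence equal cost laws.

Throughout, $L=4\log(20SAHT/\delta)$ with $\delta\in(0,1)$. The symbol $\lesssim$ hides universal constants. Constants in $O_M$ and $\Omega_M$ may depend on the MDP $M$, but not on $T$ or $B$. In such statements $\delta$ and $\beta$ are fixed.

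## 4 Algorithm

Given a price in $\{0,1/T,\dots,1\}$, a planner returns a *candidate* $\pi\in\bar\Pi$ and cost estimates $\underline C,\overline C\in[-H,H]$. The candidate at price $1$ is always $\bot$, and both estimates for $\bot$ are zero.

**Pacing.** In round $k$, let $n_k=T-k+1$ and let $x_k$ be the remaining budget. Put

$$b_k=\frac{x_k}{n_k},\qquad w_k=2\sqrt{\frac{HL\min\{b_k,H\}}{n_k}}+\frac{4HL}{n_k}.$$

A candidate is *expensive* if $\underline C>b_k+w_k$. It is *cheap* if it is not expensive and $\overline C<b_k-w_k$. The tolerance $w_k$ keeps the learner from paying to correct fluctuations that may later cancel.

**Algorithm 1: Tolerant Re-solving.** For $k=1,\dots,T$, until the budget is crossed:

1. If the candidate at price $0$ is not expensive, select it, set $\vartheta_k=0$, and go to step 4.
2. Bisect the price grid, keeping the left candidate expensive and the right one not expensive. This ends with an expensive $\pi^+$ at a price $\vartheta_k$ and a non-expensive $\pi^-$ at $\vartheta_k+1/T$.
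3. If $\pi^-$ is not cheap, select it. Otherwise select $\pi^+$ with probability $\dfrac{b_k-\overline C(\pi^-)}{\underline C(\pi^+)-\overline C(\pi^-)}$, and $\pi^-$ with the remaining probability.
4. Play the selected policy $\pi_k$ and record the observations.

**Backward planning.** Split the visits to each row into consecutive batches of sizes $1,2,4,\dots$. Only the last completed batch is *active*. Its size is $N$, with $N=0$ if there is none, and hats denote its empirical quantities.

Let $c_e^-$ and $c_e^+$ be the smallest and largest $q\in[0,1]$ satisfying $|\hat c_e-q|\le\sqrt{2qL/N}+L/N$, rounded outward to multiples of $1/T$. Define $r_e^+$ likewise. All three are zero at stage $0$. For $V\in[-H,H]^S$, put

$$\mathcal U_eV=\widehat P_eV+\inf_{0<\eta\le1/(4H)}\Big\{\eta\,\mathrm{Var}_{\widehat P_e}(V)+\frac{2L}{\eta N}\Big\}.$$

Let $H_h=\min\{H,H-h+1\}$. For a signal $\tilde y$, start from $V_{H+1}=0$ and compute

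$$Q_h(s,a)=\min\{H_h,\ \tilde y_e+\mathcal U_eV_{h+1}\},\qquad Q_h(s,a)=H_h\ \text{ if }N=0.\tag{2}$$

At price $\theta<1$, the planner runs (2) three times.

- It first uses $\tilde y=(1-\theta)r^+-\theta c^-$ and $V_h=\max_aQ_h$, with fixed tie-breaking. This gives a policy $\pi$ and a root value $W$.
- It then follows $\pi$ with $\tilde y=c^+$. The root value is $\overline C$.
- It finally follows $\pi$ with $\tilde y=-c^-$. The root value is $-\underline C$.

The candidate is $\pi$ if $W\ge0$, and $\bot$ otherwise. A round takes $O(HS^2A\log 2T)$ arithmetic operations.

## 5 Regret Upper Bound Guarantees

**Theorem 5.1.** *Algorithm 1, given only $S,A,H,T,B,\delta$, has both of the following guarantees.*

*(a) On every MDP, with probability at least $1-\delta$,*

$$\mathrm{Reg}_{\rm LP}\lesssim L^{3/2}H\sqrt{SAT}\Big(\sqrt v+\frac v{\sqrt b}\Big),\qquad \mathrm{Reg}_{\rm HS}\le\mathrm{Reg}_{\rm LP}+\frac{Hv}b.$$

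*(b) On every MDP of type I, for all $T$ and all $B\in(0,HT]$,*

$$\mathbb E\,\mathrm{Reg}_{\rm HS}\lesssim\frac{\Lambda H^4}{\Delta^3}\Big(\Lambda^2+HS^2A\log\frac{2H}\Delta\Big)L.$$

Part (a) implies (1). It matches the lower bound of Anonymous (2026, Theorem 6.1), up to logarithms, throughout that theorem's range.

The order $\log T$ in (b) cannot be improved in general, because unit costs with $H=S=1$ and $B=T$ give ordinary bandits (Lai and Robbins, 1985). Costliness cannot simply be dropped either. Take two arms with reward $1$ and costs $0$ and $1$ in unknown order, and let $B=1/2$. Every learner has regret at least $T/2$ for one of the two orders.

Part (b) rests on the following description of the benchmark. With $Z$ standard normal, define

$$\Psi=\sum_{i=1}^m\omega_i\,\mathbb E\min\{B,\ T\kappa_i+\sigma_i\sqrt T\,Z\}.$$

**Theorem 5.2.** *For every costly MDP and all $T$ and $B$, $|\mathrm{OPT}-\Psi|\lesssim\Lambda^3H^4L/\Delta^3$.*

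At $b=\kappa_i$, the inequality $(a-t)_+\le a^2/(4t)$ shows that each other kink contributes $O_M(1)$ to $Tv-\Psi$. Hence

$$Tv-\mathrm{OPT}=\omega_i\sigma_i\sqrt{T/(2\pi)}+O_M(\log 2T).\tag{3}$$

So (b) would be false with the LP as benchmark.

### 5.1 Proof sketch

**1. Estimation (Lemmas A.1 and A.2).** Value functions at stage $h+1$ depend only on the price and on data from stages after $h$. This controls the errors of all prices at once, without an extra factor of $S$.

**2. Pacing (Lemma B.1).** A cost error is spread evenly over the remaining rounds. It is therefore charged once, at rate at most $v/b$. This gives (a).

**3. A two-sided decomposition (Proposition B.3).** We smooth $\Psi$ with logistic noise and use it as a potential. Up to constant factors, the regret of any strategy is a sum of three nonnegative losses. They come from lying below $f$, from spending on the wrong side of a kink, and from excess variance at a kink.

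**4. Counting losses (Lemmas B.4 and B.5).** The first two losses are negligible unless an inaccurate candidate is played with probability at least $\Delta/(3H)$. There are $O_M(\log T)$ such rounds in expectation. The third loss is negligible on type I. This gives (b).

## 6 Regret Lower Bound Guarantees

At a tied kink, a learner should avoid high-variance policies. It must also try them, because their mean reward could be slightly higher. Say that rewards are *noisy* if at no row of stage $h\ge1$ is the reward almost surely a function of the cost and next state.

**Theorem 6.1.** *Let $M$ be costly with noisy rewards, and let kink $i$ be tied. There is $c_M>0$ such that the following holds for $T\ge1/c_M$ and $B=T\kappa_i$. If a learner satisfies*

$$\rho:=\log T+\mathbb E_M\mathrm{Reg}_{\rm HS}\le c_M\sqrt T,$$

*then on some MDP $M'$ that differs from $M$ only in the reward law of one row,*

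$$\mathbb E_{M'}\mathrm{Reg}_{\rm HS}\ge\frac{c_MT}{\sqrt{\rho\,(\rho+\sigma_i\sqrt T)}}.$$

**Construction and proof idea.** The budget surplus fluctuates on the scale $\ell=\rho+\sigma_i\sqrt T$. By the decomposition, each visit to a high-variance row costs $\Omega_M(1/\ell)$. The learner can thus afford only $O_M(\rho\ell)$ visits. These are too few to detect a reward increase of order $(\rho\ell)^{-1/2}$ at that row. Appendix C gives the proof.

## 7 Trading worst-case regret for instance regret

Theorem 6.1 is tight. Fix $\beta\in(0,\frac12]$ and let the planner subtract the penalty $n_k^{-\beta}\sigma^2(\pi)/H$, estimated optimistically. Appendix D specifies this *variance-averse* planner. It enumerates policies, so it is not computationally efficient.

**Theorem 7.1.** *With this planner, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{Reg}_{\rm HS}=\widetilde O_{H,S,A}\big((1+v/b)\,T^{1-\beta}\big)\tag{4}$$

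*on every MDP. On every costly MDP $M$, it also satisfies $\sup_B\mathbb E\,\mathrm{Reg}_{\rm HS}=\widetilde O_M(T^\alpha)$, where*

$$\alpha=\begin{cases}0&\text{for type I},\\ (2\beta-\frac12)_+&\text{for type II},\\ \beta&\text{for type III}.\end{cases}$$

*Conversely, if $M$ has noisy rewards and $\alpha>0$, every learner satisfying (4) has $\sup_B\mathbb E_M\mathrm{Reg}_{\rm HS}=\widetilde\Omega_M(T^\alpha)$.*

With noisy rewards, minimax-rate learners ($\beta=\frac12$) therefore suffer $\widetilde\Omega_M(\sqrt T)$ on types II and III. Polylogarithmic regret on type II has a worst-case price of exactly $T^{3/4}$, up to logarithms.

## 8 Conclusion

Under hard stopping, minimax regret is compatible with logarithmic regret at every budget. For costly MDPs, the only obstruction is a variance tie, and its price is now known up to logarithms. We have not optimized the constant in Theorem 5.1(b), and the policy-level gap $\Delta$ can be exponentially small in $H$. We leave open an efficient variance-averse planner and the extension to several resources or changing environments.

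## A Confidence construction and backward induction

Let $K\le T$ be the last round, including a crossing round. Sums over rounds run to $K$ unless stated otherwise. There are at most $2HSA$ rows, and each has at most $1+\log_2T$ completed batches.

### A.1 Concentration tools

We use three standard inequalities.

**Freedman.** A martingale $Y$ with increments bounded by $a$ and predictable variation $\mathcal V$ satisfies $\Pr(Y>\sqrt{2\nu t}+at,\ \mathcal V\le\nu)\le e^{-t}$.

**Chernoff.** For adapted $Y_k\in[0,1]$ and fixed $t\in(0,1]$, with probability at least $1-e^{-L}$,

$$(1-t/2)\sum_k\mathbb E[Y_k\mid\text{past}]\le\sum_kY_k+L/t.\tag{A.1}$$

**Empirical Bernstein** (Audibert et al., 2009, Theorem 1). Take $N$ i.i.d. variables in an interval of length $a$, with empirical variance $\hat\sigma^2$. With probability at least $1-3e^{-L}$, their average is within $\sqrt{2\hat\sigma^2L/N}+3aL/N$ of the mean.

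List the next states observed at each row. After the run, extend each list to length $2T$ with fresh draws. All entries are then independent, with laws $P_e$. Indeed, for any prescribed lists of possible values, the running product of $\mathbf 1\{\text{draw equals prescribed value}\}/P_e(\text{prescribed value})$ is a martingale of mean one.

Let $V^\theta$ be the true optimal value function for the signal $(1-\theta)r-\theta c$. Let $\mathcal G_k$ be the event that every batch completed before round $k$ satisfies both conditions below.

- Each $q\in\{r_e,c_e\}\cup\{P_e(s')\}_{s'}$ obeys $|\hat q-q|\le\sqrt{2qL/N}+L/N$.
- $\mathcal U_eV^\theta_{h+1}\ge P_eV^\theta_{h+1}$ for every grid price.

The first condition follows from Freedman's inequality. The second follows from empirical Bernstein, because

$$\sqrt{2\hat\sigma^2L/N}+6HL/N\le\eta\hat\sigma^2+2L/(\eta N)\qquad\text{for }\eta\le1/(4H).$$

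By a union bound, all $\mathcal G_k$ hold except with probability $\delta/(100T^2)$.

### A.2 Total uncertainty

For a batch of row $e$ and $V\in[-H,H]^S$, define the *score* $z_e(V)$ as the least $z\ge0$ such that

$$|(\widehat P_e-P_e)V|\le\sqrt{\frac{2z\,\mathrm{Var}_{P_e}V}N}+\frac{2Hz}N,\qquad \mathrm{Var}_{\widehat P_e}V\le2\,\mathrm{Var}_{P_e}V+\frac{8H^2z}N.$$

For fixed $V$, apply Freedman's inequality to $\pm V$ and to $(V-P_eV)^2$. This gives $\Pr(z_e(V)>z)\le3e^{-z}$, and so $\mathbb Ee^{z_e(V)/2}\le4$.

On $\mathcal G_k$, we also have

$$z_e(V)\le SL\quad\text{for all }V.\tag{A.2}$$

For the first defining inequality, sum the coordinate bounds against $|V-P_eV|$ and use Cauchy–Schwarz. For the second, use $\widehat P_e(s')\le2P_e(s')+2L/N$.

Let $z_k(e)$ be the largest score of a vector $V_{h+1}$ that the planner could compute in round $k$, over all grid prices and all three recursions. Put

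$$\gamma_k(e)=\min\Big\{1,\frac{L+z_k(e)}N\Big\},\qquad u_k(\pi)=\mathbb E_\pi\sum_{h=0}^H\gamma_k(e_h).$$

Here $\gamma_k(e)=1$ if $N=0$, and $u_k(\bot)=0$. Let $\bar u_k$ be the mean of $u_k(\pi_k)$ over the algorithm's coin in round $k$.

**Lemma A.1.** *With probability at least $1-2e^{-L}$, $\sum_k\bar u_k\lesssim HSAL^2$.*

*Proof.* We adapt the profile argument of Zhang et al. (2024). Let $J\lesssim HSAL$ be the number of possible batches. A *script* assigns to each batch:

- a completion round, or "never";
- three rounded values $r^+,c^-,c^+$;
- a query, consisting of a round, a grid price and one of the three recursions.

There are at most $(3(T+1)^6)^J$ scripts.

Fix a script. In any round, treat the highest-indexed batch of a row that the script marks as already completed as active. The vector $V_{h+1}$ named by the query of a stage-$h$ batch is then a function of the next-state lists at stages after $h$ only.

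Integrate out the lists in the order $h=0,1,\dots,H$. The sum $\Sigma$ of the queried scores satisfies $\mathbb Ee^{\Sigma/2}\le4^J$. By Markov's inequality and a union bound, $\Sigma\lesssim JL$ for all scripts, except with probability $e^{-L}$.

Apply this to the realized script, letting each query attain the largest $z_k(e)$ during its batch's active period. A row is visited once with $N=0$, and at most $2N$ times while a batch of size $N$ is active. Therefore

$$\sum_{k,h}\gamma_k(e_{k,h})\le2HSA+2JL+2\Sigma\lesssim HSAL^2.$$

Each $\gamma_k$ is determined by the past. Applying (A.1) with $t=1$ to $\sum_h\gamma_k(e_{k,h})/(H+1)$ completes the proof. ∎

### A.3 Error of a candidate

Write $\mathrm{err}(\pi)=\max\{|\underline C-C(\pi)|,\ |\overline C-C(\pi)|\}$.

**Lemma A.2.** *On $\mathcal G_k$, the candidate $\pi$ at price $\theta$ satisfies, with $u=u_k(\pi)$,*

$$\mathrm{gap}_\theta(\pi)\lesssim\sqrt{Hu}\,\big((1-\theta)\sqrt{R(\pi)}+\theta\sqrt{C(\pi)}\big)+Hu,\qquad \mathrm{err}(\pi)\lesssim\sqrt{HC(\pi)u}+Hu.$$

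*Proof.* By induction, the values in (2) lie in $[-H_h,H_h]$. For fixed $\eta$, the derivative of $\widehat P_eV+\eta\mathrm{Var}_{\widehat P_e}V$ in $V(s')$ is

$$\widehat P_e(s')\,[1+2\eta(V(s')-\widehat P_eV)]\ge0.$$

So $\mathcal U_e$ is monotone, and backward induction gives $W\ge V_0^\theta$. If the candidate is $\bot$, then $g(\theta)=0$ and both left sides vanish. Otherwise $W\ge g(\theta)$, and it suffices to bound the root error of each recursion.

The true signal of a recursion is $y=a_1r+a_2c$, where $(a_1,a_2)$ is $(1-\theta,-\theta)$ or $(0,\pm1)$. Put $q=a_1^2R(\pi)+a_2^2C(\pi)$. Along $\pi$, define the residual $\epsilon_h=V_h(s_h)-y_{e_h}-P_{e_h}V_{h+1}$.

Suppose $p$ and $p'$ lie in the same scalar confidence set, at distance $d$. Then $d\le2\sqrt{2pL/N}+\sqrt{2dL/N}+2L/N$, so $d\lesssim\sqrt{pL/N}+L/N$. Rounding adds at most $1/T\le1/N$.

The infimum in $\mathcal U_e$ is $\lesssim\sqrt{L\,\mathrm{Var}_{\widehat P_e}(V)/N}+HL/N$. Clipping only reduces $|\epsilon_h|$, because $y_e+P_eV_{h+1}\le H_h$. By the definition of the score,

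$$|\epsilon_h|\lesssim\sqrt{\gamma_k(e_h)\big(a_1^2r_{e_h}+a_2^2c_{e_h}+\mathrm{Var}_{P_{e_h}}V_{h+1}\big)}+H\gamma_k(e_h).$$

This also holds trivially when $\gamma_k(e_h)=1$.

Put $\mathcal E=\mathbb E_\pi\sum_h|\epsilon_h|$ and $\mathcal V(V)=\mathbb E_\pi\sum_h\mathrm{Var}_{P_{e_h}}V_{h+1}$. Cauchy–Schwarz gives $\mathcal E\lesssim\sqrt{u(q+\mathcal V(V))}+Hu$.

Write $V=V^\pi+F$, where $V^\pi$ is the true value of $\pi$. By the law of total variance,

$$\mathcal V(V^\pi)\le\mathbb E_\pi\Big(\sum_hy_{e_h}\Big)^2\le2Hq.$$

Also $|F|\le2H$, $F_{H+1}=0$, and $F_h(s_h)-P_{e_h}F_{h+1}=\epsilon_h$. Shifting the index gives

$$\mathcal V(F)\le\mathbb E_\pi\sum_h\big[F_h(s_h)^2-(P_{e_h}F_{h+1})^2\big]\le4H\mathcal E.$$

Thus $\mathcal V(V)\le4Hq+8H\mathcal E$. Solving for $\mathcal E$ gives $|F_0|\le\mathcal E\lesssim\sqrt{Hqu}+Hu$. ∎

## B Proof of the upper bounds

### B.1 Pacing and the worst-case bound

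Assume $v>0$, since otherwise there is nothing to prove. Let $R_k,C_k,\mathrm{err}_k,\mathrm{gap}_k$ be the means of $R,C,\mathrm{err},\mathrm{gap}_{\vartheta_k}$ at $\pi_k$ over the coin in round $k$. Define $\chi_k=v/\max\{\vartheta_kb,(1-\vartheta_k)v\}$. Then

$$\chi_k(1-\vartheta_k)\le1,\qquad\chi_k\vartheta_k\le v/b,\qquad\chi_k\le1+v/b.\tag{B.1}$$

**Lemma B.1.** *For any planner, except with probability $\delta/(100T^2)$, we have $\sum_kC_k\lesssim B+HL$ and*

$$Tv-\sum_kR_k\lesssim\sum_k\chi_k\mathrm{gap}_k+\frac vb\Big(\sum_k\mathrm{err}_k+L^{3/2}\sqrt{HB}+HL^2\Big).$$

*Proof.* Total cost is at most $B+H$, so (A.1) gives the first claim.

Since $g(\theta)\ge\max\{0,(1-\theta)v-\theta b\}$, we have $\chi_k(g(\vartheta_k)+\vartheta_kb)\ge v$. Hence

$$R_k\ge\chi_k(1-\vartheta_k)R_k\ge v-\chi_k\vartheta_k(b-C_k)-\chi_k\mathrm{gap}_k.\tag{B.2}$$

Put $d_k=w_k+\mathrm{err}_k$. The selection rule gives $C_k\le b_k+d_k$ always, and $C_k\ge b_k-d_k$ when $\vartheta_k>0$. For every $k\le T$, define

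$$Y_k=\sum_{j<k,\,j\le K}\frac{G_j^c-C_j}{T-j},\qquad \mathcal D_k=(Y_k)_++\sum_{j<k,\,j\le K}\frac{d_j}{T-j}.$$

The identity $b_{j+1}-b_j=(b_j-G_j^c)/(T-j)$ gives $b-b_k\le\mathcal D_k$ for $k\le K$. If $K<T$, then $b_{K+1}<0$, so the same identity gives $b\le\mathcal D_k$ for all $k>K$. Combining with (B.2),

$$Tv-\sum_kR_k\le\sum_k\chi_k\mathrm{gap}_k+\frac vb\Big(2\sum_kd_k+\sum_{k\le T}(Y_k)_+\Big).$$

Since $x_k\le B$, we have $\sum_kw_k\lesssim L^{3/2}\sqrt{HB}+HL^2$.

The increments of $Y_k$ are at most $H/n_k$. Its predictable variation is at most $\mathcal V_k=\sum_{j<k,\,j\le K}HC_j/(T-j)^2$. Apply Freedman's inequality for each $k$ at the variance levels $lH^2/n_k^2$, $l=1,\dots,T$. Except with probability $T^2e^{-L}$, this gives $Y_k\lesssim\sqrt{L\mathcal V_k}+HL/n_k$ for all $k$.

Finally, $\sum_{k\le T}n_k\mathcal V_k\le H\sum_jC_j$ and $\sum_{k\le T}1/n_k\le L$. Cauchy–Schwarz gives $\sum_{k\le T}(Y_k)_+\lesssim L\sqrt{HB}+HL^2$. ∎

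*Proof of Theorem 5.1(a).* Put $\Upsilon=H^2SAL^3$ and $X=\sum_kR_k$. Each selected candidate has a price in $[\vartheta_k,\vartheta_k+1/T]$. Lemma A.2, (B.1) and Cauchy–Schwarz over the coin give

$$\chi_k\mathrm{gap}_k+\frac vb\mathrm{err}_k\lesssim\sqrt{HR_k\bar u_k}+\frac vb\sqrt{HC_k\bar u_k}+\Big(1+\frac vb\Big)H\Big(\bar u_k+\frac1T\Big).$$

Sum this using Lemmas A.1 and B.1. If $X\le Tv$, replace $X$ by $Tv$ on the right side; otherwise $(Tv-X)_+=0$. In both cases,

$$(Tv-X)_+\lesssim\sqrt{\Upsilon Tv}+\frac vb\sqrt{\Upsilon B}+\Big(1+\frac vb\Big)\Upsilon.$$

Apply (A.1) to $G_k^r/H$ with $t=\min\{1,\sqrt{HL/(Tv)}\}$. At most $H$ reward is discarded, so $\mathrm{Reg}_{\rm LP}\lesssim(Tv-X)_++\sqrt{HLTv}+HL$.

We also have $\mathrm{Reg}_{\rm LP}\le Tv=(v/b)B$. This absorbs the additive terms, because $\min\{Tv,\Upsilon\}\le\sqrt{\Upsilon Tv}$ and $\min\{B,\Upsilon\}\le\sqrt{\Upsilon B}$. The failure probabilities sum to less than $\delta$. ∎

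### B.2 Policies at a kink

For the rest of Appendix B, the MDP is costly. Fix a kink $i$, and put $\bar\theta=(\theta_i+\theta_{i-1})/2$ and $\bar\lambda=\bar\theta/(1-\bar\theta)$. Then $\Pi_i$ is exactly the set of policies in $\bar\Pi$ with zero gap at $\bar\theta$. Since gaps are affine on $[\theta_i,\theta_{i-1}]$, every other policy in $\bar\Pi$ has gap at least $\Delta/2$ there.

Let $E_i$ be the set of rows that some policy in $\Pi_i$ visits with positive probability. These rows are greedy for $V^{\bar\theta}$, and every state that can follow one has a row in $E_i$. They therefore form a sub-MDP whose deterministic Markov policies are those of $\Pi_i$, up to actions at unreached states.

Let $\pi$ be any policy, possibly randomized and history-dependent. Let $\tau_i(\pi)$ be the probability that it uses a row outside $E_i$. Its *repair* $\pi'$ follows $\pi$ until that is about to happen, and then follows a fixed policy of the sub-MDP. For $\bot$, set $\tau_i=1$ and repair from the start. Put $X_i(\pi)=\sigma^2(\pi')-\sigma_i^2$.

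**Lemma B.2.**

*(i) There is a function $V_h^i(s)\in[0,H]$ that equals the cost-to-go of every policy in $\Pi_i$ at every state that policy reaches.*

*(ii) $C(\pi')=\kappa_i$, and $X_i(\pi)=\mathbb E_{\pi'}\sum_h\Gamma_i(e_h)$ for a fixed function $\Gamma_i\ge0$ on $E_i$.*

*(iii) $\frac\Delta2\tau_i(\pi)\le f(\kappa_i)+\bar\lambda(C(\pi)-\kappa_i)-R(\pi)\le D(\pi)+\lambda_0|C(\pi)-\kappa_i|$.*

*Proof.* (i) A policy in $\Pi_i$ is optimal at both $\theta_i$ and $\theta_{i-1}$ from every state it reaches. These two independent linear equations determine its reward-to-go and cost-to-go there. Set $V^i=0$ at the remaining states.

(ii) On $E_i$ we have $V_h^i(s)=c_e+P_eV_{h+1}^i$. So under $\pi'$, the variable $G^c-\kappa_i$ is the sum of the martingale differences

$$(\text{cost at stage }h)+V^i_{h+1}(s_{h+1})-V^i_h(s_h).$$

Their conditional variances $\nu(e_h)$ depend only on the row. Thus $\sigma^2(\pi')=\mathbb E_{\pi'}\sum_h\nu(e_h)$ is an ordinary additive objective in the sub-MDP, with minimum $\sigma_i^2$. Take $\Gamma_i$ to be its Bellman suboptimality gaps.

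(iii) Let $(h,s,a)$ be the first row used outside $E_i$. Some policy in $\Pi_i$ reaches $(h,s)$, with probability $p>0$. Change that policy to take $a$ there and to act greedily for $V^{\bar\theta}$ after stage $h$. The result is not in $\Pi_i$, and its gap is $p$ times the Bellman gap of $(h,s,a)$. That Bellman gap is therefore at least $\Delta/2$.

The gap of $\pi$ is the expected sum of its Bellman gaps, so $\mathrm{gap}_{\bar\theta}(\pi)\ge\Delta\tau_i(\pi)/2$. This also holds for $\bot$. The middle expression in (iii) equals $\mathrm{gap}_{\bar\theta}(\pi)/(1-\bar\theta)$, which proves the first inequality. The second follows from $|\bar\lambda-f'|\le\lambda_0$. ∎

### B.3 A two-sided regret decomposition

Let $\xi$ be a standard logistic variable independent of $Z$. Put $\zeta_*=8\Lambda H^2/\Delta$ and choose scales $\zeta_*\le\zeta_1\le\dots\le\zeta_T$. They are used only in the analysis.

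In round $k$, let $p_{i,k}$ and $\varphi_{i,k}$ be the distribution function and density of $\sigma_i\sqrt{n_k-1}\,Z+\zeta_{n_k}\xi$, evaluated at $x_k-n_k\kappa_i$. Define the loss

$$\mathcal L_k=D(\pi_k)+\sum_i\omega_i\big[I_{i,k}+\varphi_{i,k}X_i(\pi_k)\big],$$

where

$$I_{i,k}=(1-p_{i,k})(C(\pi_k)-\kappa_i)_++p_{i,k}(\kappa_i-C(\pi_k))_+.$$

**Proposition B.3.** *Every strategy, with or without idle rounds, satisfies*

$$\tfrac14\mathbb E\sum_k\mathcal L_k-\mathcal R\le\Psi-\mathbb E\,\mathsf{Rew}\le\tfrac32\mathbb E\sum_k\mathcal L_k+\mathcal R,\qquad\mathcal R\lesssim\Lambda(\zeta_T+H\log2T).$$

*Proof.* Define the potential

$$\Phi_n^\zeta(x)=\sum_i\omega_i\,\mathbb E\min\{x,\ n\kappa_i+\sigma_i\sqrt nZ+\zeta\xi\}.$$

Fix a round and drop its index, writing $\zeta=\zeta_n$. Let

$$\psi_i(y)=\mathbb E\min\{x,\ y+(n-1)\kappa_i+\sigma_i\sqrt{n-1}Z+\zeta\xi\}.$$

Let $G$ be the episode cost under $\pi$. Using $R=f(C)-D$,

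$$\Phi_n^\zeta(x)-R-\mathbb E\Phi_{n-1}^\zeta(x-G)=D+\sum_i\omega_i\big[\mathbb E\psi_i(\kappa_i+\sigma_iZ)-\mathbb E\psi_i(G)+(C-\kappa_i)_+\big].\tag{B.3}$$

**Derivatives.** The distribution function $F$ of $\zeta\xi$ satisfies

$$F'\le\min\{F,1-F\}/\zeta,\qquad|F''|\le F'/\zeta.\tag{B.4}$$

Both inequalities survive convolution. We have $\psi_i'(\kappa_i)=p_i$ and $\psi_i''(\kappa_i)=-\varphi_i$. Put $\underline p_i=\min\{p_i,1-p_i\}$. On $[0,H]$, (B.4) gives

$$|\psi_i'-p_i|\le\underline p_i(e^{H/\zeta}-1)\le2\underline p_iH/\zeta,\qquad|\psi_i'''|\le2\varphi_i/\zeta.\tag{B.5}$$

Moreover, $\sigma_i^2\|\psi_i'''\|_\infty\le1/n$. For $n\ge2$, this holds because a normal density of variance $a^2$ has derivative at most $1/(4a^2)$ in absolute value. For $n=1$, it follows from (B.4) and $\sigma_i\le\zeta$.

**Replacing the policy by its repair.** Couple $G$ with the cost $G'$ of the repair at kink $i$, so that they differ with probability at most $\tau_i$. By (B.5), $\psi_i(y)-p_iy$ varies by at most $2\underline p_iH^2/\zeta$ on $[0,H]$. Also $(C-\kappa_i)_+-p_i(C-\kappa_i)=I_i$. Hence

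$$\big|\mathbb E\psi_i(G')-\mathbb E\psi_i(G)+(C-\kappa_i)_+-I_i\big|\le\frac{2\tau_i\underline p_iH^2}\zeta\le\frac{D+\lambda_0I_i}{2\Lambda}.$$

The last step uses Lemma B.2(iii), $\underline p_i|C-\kappa_i|\le I_i$, and $\zeta\ge\zeta_*$. After weighting by $\omega_i$, these errors total at most $\frac12(D+\sum_i\omega_iI_i)$.

**Replacing the repair by a Gaussian.** This is a Lindeberg step. Expand $\psi_i$ to second order at $\kappa_i$, and note that $\mathbb E|G'-\kappa_i|^3\le H(\sigma_i^2+X_i)$. Bound the $X_i$ part of the remainder by (B.5). Bound the rest, including the Gaussian remainder, by $\sigma_i^2\|\psi_i'''\|_\infty\le1/n$. This gives

$$\big|\mathbb E\psi_i(\kappa_i+\sigma_iZ)-\mathbb E\psi_i(G')-\tfrac12\varphi_iX_i\big|\le\tfrac14\varphi_iX_i+H/n.$$

So (B.3) lies between $\frac14\mathcal L-\lambda_0H/n$ and $\frac32\mathcal L+\lambda_0H/n$.

**Telescoping.** Sum over $k\le K$; the event $\{k\le K\}$ is determined before round $k$. The potential is $2\lambda_0$-Lipschitz in $\zeta$. Changing scales between rounds and replacing the initial potential by $\Psi$ therefore cost at most $4\lambda_0\zeta_T$ in total. The discarded reward is at most $H$.

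It remains to bound the terminal potential. Without a crossing, $n=0$ and $x\ge0$, so each expectation in $\Phi$ lies in $[-\zeta_T,0]$. After a crossing, $x\in[-H,0)$, and each lies in $[-2H-\zeta_T,0]$, because

$$\mathbb E(\sigma_i\sqrt nZ-n\kappa_i)_+\le\sigma_i^2/(4\kappa_i)\le H/4.\qquad∎$$

By (B.4), $\varphi_{i,k}X_i\le H^2/\zeta_*\le1$. So $\mathcal L_k\le2\Lambda H$ in every round.

### B.4 Aligned rounds and the optimal value

Put $n_*=1024\Lambda^2H^3L/\Delta^3$. If $n_k\ge n_*$, then

$$w_k\le\Delta/8,\qquad2H/T\le\Delta/8,\qquad\zeta_*\le\sqrt{H\Delta n_k/(4L)}.$$

Call round $k$ *aligned* if $\pi_k\in\bar\Pi$, $D(\pi_k)=0$, and for every $i$,

$$C(\pi_k)>\kappa_i\ \Rightarrow\ b_k\ge\kappa_i+w_k,\qquad C(\pi_k)<\kappa_i\ \Rightarrow\ b_k\le\kappa_i-w_k.\tag{B.6}$$

**Lemma B.4.** *In an aligned round with $\zeta_{n_k}\le\sqrt{H\Delta n_k/(4L)}$,*

$$\mathcal L_k\le4\Lambda He^{-L}+\sum_i\omega_i\varphi_{i,k}X_i(\pi_k)\mathbf 1\{\pi_k\in\Pi_i\}.$$

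*Proof.* If $\pi_k\in\Pi_i$, then $I_{i,k}=0$. Otherwise $d=|b_k-\kappa_i|\ge w_k$. With $t=HL/n_k$,

$$d^2\ge dw_k\ge4t(\min\{b_k,H\}+d)\ge4t\kappa_i.$$

Hence $|x_k-n_k\kappa_i|\ge2\sqrt{Hn_k\kappa_iL}\ge\sigma_i\sqrt{2n_kL}+\zeta_{n_k}L$. The normal and logistic tails are each at most $e^{-L}$.

By (B.6), the factor multiplying $|C(\pi_k)-\kappa_i|$ in $I_{i,k}$ is this tail probability, so $I_{i,k}\le2He^{-L}$. By (B.4), $\varphi_{i,k}X_i\le2e^{-L}$. ∎

*Proof of Theorem 5.2.* Take $\zeta_n\equiv\zeta_*$. The losses are nonnegative, so Proposition B.3 gives $\mathrm{OPT}\le\Psi+\mathcal R$.

For the other direction, we use a midpoint rule in the spirit of Arlotto and Gurvich (2019). Find the point of $\{0,\kappa_1,\dots,\kappa_m\}$ nearest to $b_k$. Play a minimum-variance policy at that kink, or $\bot$ at $0$.

These points are $\Delta$-separated, so every round with $n_k\ge n_*$ is aligned. Its variance term in Lemma B.4 is zero. The other rounds lose at most $2\Lambda Hn_*$ in total, and Proposition B.3 completes the proof. ∎

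### B.5 The logarithmic bound

Call a candidate at price $\theta$ *accurate* if $\mathrm{gap}_\theta\le\Delta/8$ and $\mathrm{err}\le\Delta/8$.

**Lemma B.5.** *Consider any planner and a round with $n_k\ge n_*$. Suppose that $\underline C\le C(\pi)\le\overline C$ for every candidate $\pi\in\bigcup_i\Pi_i$. Then, over the coin in that round,*

$$\Pr(\text{round }k\text{ is not aligned})\le\frac{3H}\Delta\Pr(\pi_k\text{ is inaccurate}).$$

*Proof.* Let $\theta_j$ be a breakpoint nearest to $\vartheta_k$. Gaps are nonnegative and affine between breakpoints. So any accurate candidate that can be selected satisfies

$$\mathrm{gap}_{\theta_j}\le2\,\mathrm{gap}_{\vartheta_k}\le2(\Delta/8+2H/T)<\Delta.$$

Its gap at $\theta_j$ is therefore zero. This means $D=0$ and $C\in[\kappa_j,\kappa_{j+1}]$, where $\kappa_0=0$ and $\kappa_{m+1}=\infty$. If $j=-1$, it means $C=R=0$, and we use $j=0$ instead. In particular, no kink lies strictly between the costs of two accurate candidates.

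For an accurate candidate, $C\ne\kappa_i$ implies $|C-\kappa_i|\ge\Delta$. We now check (B.6).

- If it is not expensive, then $b_k\ge C-\Delta/4$, and the first implication holds.
- If it is not cheap, then $b_k\le C+\Delta/4$, and the second implication holds.
- If it is selected in step 1, then $C\ge\kappa_m$, and the second implication is vacuous.

So an accurate candidate can be misaligned only when step 3 randomizes.

Suppose $\pi^+$ is accurate but misaligned. Then $C(\pi^+)\ge\kappa_i+\Delta$ and $b_k<\kappa_i+w_k$ for some $i$. Since $\pi^-$ is cheap, $\overline C(\pi^-)<\kappa_i$. If $\pi^-$ were accurate, we would have $C(\pi^-)\ge\kappa_i$. Equality would contradict the lemma's hypothesis, and $C(\pi^-)\ge\kappa_i+\Delta$ would contradict accuracy. So $\pi^-$ is inaccurate. It is selected with probability at least

$$\frac{\underline C(\pi^+)-b_k}{2H}\ge\frac{3\Delta}{8H}.$$

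Suppose instead that $\pi^-$ is accurate but misaligned. Then $C(\pi^-)\le\kappa_i-\Delta$ and $b_k>\kappa_i-w_k$ for some $i$, so $\underline C(\pi^+)>\kappa_i$. The same argument shows that $\pi^+$ is inaccurate and has probability at least $3\Delta/(8H)$.

Thus either misalignment implies inaccuracy, or the claimed right side exceeds one. ∎

*Proof of Theorem 5.1(b).* Strengthen $\mathcal G_k$ by also requiring $\mathcal U_e(\pm V^i_{h+1})\ge\pm P_eV^i_{h+1}$ for all $i$. By empirical Bernstein, the total failure probability is at most $(1+m)/T^2$.

The operator $\mathcal U_e$ is monotone and reads only coordinates in the support of $P_e$. Backward induction over the states reached by a candidate in $\Pi_i$, together with Lemma B.2(i), gives $\underline C\le\kappa_i\le\overline C$. So Lemma B.5 applies on $\mathcal G_k$.

We next count inaccurate plays. On $\mathcal G_k$, Lemma A.2 shows that an inaccurate candidate has $u_k\ge u_*$, where $u_*$ is a small universal multiple of $(\Delta/H)^2$. By (A.2), $\gamma_k(e)\le\min\{1,a/N\}$ with $a=2SL$.

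Rows with $N>N_*:=4Ha/u_*$ contribute at most $u_*/2$ to $u_k$. For any one row, the sum of $\min\{1,a/N\}$ over its visits with $N\le N_*$ is at most

$$1+\sum_{2^j\le N_*}2\min\{2^j,a\}\lesssim a\log(2H/\Delta).$$

Sum over rows, take expectations, and divide by $u_*/2$:

$$\mathbb E\sum_k\mathbf 1\{\mathcal G_k,\ \pi_k\text{ inaccurate}\}\lesssim\frac{H^3S^2AL}{\Delta^2}\log\frac{2H}\Delta.$$

Take $\zeta_n\equiv\zeta_*$. On type I, $X_i$ vanishes on $\Pi_i$. Lemmas B.4 and B.5 give

$$\mathbb E\sum_k\mathcal L_k\lesssim\Lambda H\Big(n_*+\frac{H^4S^2AL}{\Delta^3}\log\frac{2H}\Delta+\frac{1+m}T+Te^{-L}\Big).$$

Proposition B.3 and $\mathrm{OPT}\le\Psi+\mathcal R$ complete the proof. ∎

## C Proof of the lower bound

Write $\kappa=\kappa_i$, $\tau=\tau_i$ and $\ell=\rho+\sigma_i\sqrt T$. We may assume $c_M\le1$, so $\log T\le\rho\le\ell=O_M(\sqrt T)$. The hidden constants below do not depend on $c_M$.

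Because the kink is tied, some row $e\in E_i$ has $\Gamma_i(e)>0$. It is not the stage-$0$ row, where there is only one action. Let $p(\pi)$ be the probability that $\pi$ visits $e$, and put $p_*=\max_{\pi\in\Pi_i}p(\pi)>0$. Comparing $\pi$ with its repair gives

$$p(\pi)\le\frac{X_i(\pi)}{\Gamma_i(e)}+\tau(\pi),\qquad p(\pi)\le p_*+\tau(\pi),\qquad|C(\pi)-\kappa|\le H\tau(\pi).\tag{C.1}$$

After a crossing, pad the run to $T$ rounds with $\bot$.

### C.1 The surplus stays on the scale $\ell$

Summing Lemma B.2(iii) over the rounds gives

$$\mathbb E\,\mathsf{Rew}\le Tv-\bar\lambda\,\mathbb Ex_{T+1}-\frac\Delta2\,\mathbb E\sum_{k\le T}\tau(\pi_k).\tag{C.2}$$

By (3), $Tv-\mathbb E\,\mathsf{Rew}=O_M(\ell)$. Since $x_{T+1}\ge-H$ and $\bar\lambda>0$, it follows that

$$\mathbb E|x_{T+1}|+\mathbb E\sum_{k\le T}\tau(\pi_k)=O_M(\ell).$$

By (C.1), the surplus $y_k=x_k-n_k\kappa$ differs from a martingale by at most $H\sum_{j\le T}\tau(\pi_j)$. The terminal value of that martingale therefore has $L^1$ norm $O_M(\ell)$. By Doob's and Markov's inequalities, there is $t=O_M(1)$ with

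$$\Pr\big(\max_k|y_k|>t\ell\big)\le p_*/16.$$

### C.2 Low regret allows few visits

Take $\zeta_n\equiv\zeta_*+\rho$. Proposition B.3 and Theorem 5.2 give $\mathbb E\sum_k\mathcal L_k=O_M(\rho)$.

Consider a round $k\le T/2$ with $|y_k|\le t\ell$. For large $T$ we have $x_k>0$, so the run has not stopped.

In such a round, $\varphi_{i,k}=\Omega_M(1/\ell)$. To see this, note that the larger of the two scales in $\sigma_i\sqrt{n_k-1}Z+\zeta_{n_k}\xi$ is $\Theta_M(\ell)$. With constant probability, the other summand is at most its own scale in absolute value. The larger-scale summand has density $\Omega_M(1/\ell)$ at all points of size $O_M(\ell)$.

Hence the expected sum of $X_i(\pi_k)$ over these rounds is $O_M(\rho\ell)$. By (C.1), so is the expected number of visits to $e$ in them.

Let $N$ count all visits to $e$ in rounds $k\le T/2$. By Markov's inequality, there is an integer $\bar N\ge\rho\ell$ with

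$$\bar N=O_M(\rho\ell),\qquad\Pr(N>\bar N)\le p_*/8.$$

For small $c_M$, we also have $\bar N\le p_*T/16$.

### C.3 The alternative MDP

Let $(r,c,s')$ be the random outcome of row $e$, and put $\epsilon'=p_*/(8\sqrt{\bar N})$. Obtain $M'$ by multiplying this row's law by the density

$$1+\epsilon'\,(r-\mathbb E[r\mid c,s']).$$

The law of $(c,s')$ is unchanged. The mean reward rises by $\epsilon=\epsilon'\,\mathbb E\,\mathrm{Var}(r\mid c,s')$, which is $\Theta_M((\rho\ell)^{-1/2})$ because rewards are noisy. For large $T$, $\epsilon\le\Delta/2$.

Since $-\log(1+a)\le-a+a^2$ for $|a|\le\frac12$, each observation of $e$ contributes KL divergence at most $\epsilon'^2$. The event $\{N>\bar N\}$ is decided before the outcome of visit $\bar N+1$ is seen. The chain rule and Pinsker's inequality give $\Pr_{M'}(N>\bar N)\le p_*/4$. Hence

$$\mathbb E_{M'}N\le\bar N+p_*T/8\le3p_*T/16.$$

On $M'$, the right side of (C.2) gains the term $\epsilon\,\mathbb E_{M'}\sum_{k\le T}p(\pi_k)$. For $k>T/2$, (C.1) gives $\epsilon p(\pi_k)\le\epsilon p_*+\Delta\tau(\pi_k)/2$. So for $T\ge16$,

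$$\mathbb E_{M'}\mathsf{Rew}\le Tv+\bar\lambda H+\tfrac34\epsilon p_*T.$$

An informed strategy can repeat a policy in $\Pi_i$ that attains $p_*$. Its total cost is at least the minimum of $B$ and a sum of $T$ i.i.d. episode costs with mean $\kappa$. Its expected total cost is thus at least $B-H\sqrt T$. By Wald's identity, it attempts at least $T-H\sqrt T/\kappa$ episodes in expectation.

Therefore $\mathrm{OPT}_{M'}\ge T(v+\epsilon p_*)-O_M(\sqrt T)$, and

$$\mathbb E_{M'}\mathrm{Reg}_{\rm HS}\ge\tfrac14\epsilon p_*T-O_M(\sqrt T).$$

Since $\rho\ell=O_M(c_MT)$, the first term is at least twice the second when $c_M$ is small. This proves Theorem 6.1. ∎

## D Variance-averse construction and proof

### D.1 The planner

Form an empirical MDP from the joint outcomes in the active batches, with arbitrary laws where $N=0$. Let $\widehat{\mathbb E}_\pi,\widehat R,\widehat C,\hat\sigma^2$ refer to this MDP. Put

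$$d_e=\min\{1,S\sqrt{L/N}\},\qquad\epsilon_k(\pi)=8H\,\widehat{\mathbb E}_\pi\sum_hd_{e_h}.$$

Here $d_e=1$ if $N=0$, and all quantities are zero for $\bot$. At price $\theta<1$, the candidate maximizes

$$(1-\theta)\widehat R(\pi)-\theta\widehat C(\pi)-n_k^{-\beta}\hat\sigma^2(\pi)/H+2\epsilon_k(\pi)\tag{D.1}$$

over $\bar\Pi$. Its cost estimates are $\widehat C\pm\epsilon_k$, clipped to $[0,H]$.

Let $\mathcal G_k'$ be the event that, in every batch completed before round $k$, the averages of $r$, $c^2$, $\mathbf 1\{s'=x\}$ and $c\mathbf 1\{s'=x\}$ are within $\sqrt{L/N}$ of their means, for all states $x$. By Hoeffding's inequality, all these events hold except with probability $1/T^2$.

**Lemma D.1.** *On $\mathcal G_k'$, each of $|\widehat R-R|$, $|\widehat C-C|$ and $|\hat\sigma^2-\sigma^2|/H$ is at most $\epsilon_k$, for every policy in $\bar\Pi$. Moreover,*

$$\mathbb E\sum_k\mathbf 1\{\mathcal G'_k\}\,\epsilon_k(\pi_k)^2=\widetilde O_{H,S,A}(1).$$

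*Proof.* Replace the true laws by the empirical ones one stage at a time, starting at stage $0$. Condition on the path before stage $h$.

As a function of the stage-$h$ outcome, the conditional mean of $(G^c)^2$ has the form $c^2+a_1(s')c+a_2(s')$, with $0\le a_1\le2H$ and $0\le a_2\le H^2$. The replacement therefore changes it by at most $4H^2d_{e_h}$. Likewise, it changes the conditional means of $G^r$ and $G^c$ by at most $2Hd_{e_h}$. Summing over stages and using $|\widehat C^2-C^2|\le2H|\widehat C-C|$ proves the first claim.

The two laws of the state path are within total variation distance $\mathbb E_\pi\sum_hd_{e_h}$. So $\epsilon_k(\pi)\le8H(H+2)\,\mathbb E_\pi\sum_hd_{e_h}$, and hence $\epsilon_k(\pi)^2=O_H(\mathbb E_\pi\sum_hd_{e_h}^2)$. Over the visits to one row, $d_e^2$ sums to at most $1+2S^2L(1+\log_2T)$. This proves the second claim. ∎

On $\mathcal G_k'$, the objective (D.1) exceeds the true penalized objective by an amount in $[0,4\epsilon_k(\pi)]$. Compare a candidate $\pi$ with a policy of zero gap. If $\pi\in\Pi_i$, also compare it with a minimum-variance member of $\Pi_i$, which has the same $R$ and $C$. This gives

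$$\mathrm{gap}_\theta(\pi)\le4\epsilon_k(\pi)+Hn_k^{-\beta},\qquad\mathrm{err}(\pi)\le2\epsilon_k(\pi),\tag{D.2}$$

$$X_i(\pi)\le4Hn_k^\beta\,\epsilon_k(\pi)\quad\text{if }\pi\in\Pi_i.\tag{D.3}$$

### D.2 Proof of Theorem 7.1

**Worst case.** Insert (D.2) into Lemma B.1, using $\chi_k\le1+v/b$ and the Lipschitz bound on gaps. By Lemma D.1 and Cauchy–Schwarz, the terms $\epsilon_k(\pi_k)$ on the good events have expected sum $\widetilde O_{H,S,A}(\sqrt T)$. Also $\sum_kn_k^{-\beta}\le2T^{1-\beta}$. The failure events, the discarded reward and the passage from $Tv$ to $\mathrm{OPT}$ add $O(H(1+v/b))$. This proves (4).

**Fixed instance.** For types I and II, take $\zeta_n\equiv\zeta_*$. For type III, take

$$\zeta_n=\max\Big\{\zeta_*,\ n^\beta\sqrt{H\Delta/(4L)}\Big\}.$$

Since $\beta\le\frac12$, the scale condition of Lemma B.4 holds whenever $n_k\ge n_*$. In every case, $\mathcal R=\widetilde O_M(T^\alpha)$.

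Rounds with $n_k<\max\{n_*,(16H/\Delta)^{1/\beta}\}$, and rounds in which $\mathcal G_k'$ fails, contribute $\widetilde O_M(1)$ expected loss. In any other round, (D.2) shows that an inaccurate candidate has $\epsilon_k\ge\Delta/64$. All cost intervals are valid there, so Lemmas D.1 and B.5 bound the expected number of misaligned rounds by $\widetilde O_M(1)$.

Only the variance term in Lemma B.4 remains, and it vanishes at untied kinks. The function $X_i$ takes finitely many values on $\Pi_i$, so $X_i=O_M(X_i^2)$ there. By (D.3),

$$\varphi_{i,k}X_i(\pi_k)\mathbf 1\{\pi_k\in\Pi_i\}=O_M\big(\varphi_{i,k}\,n_k^{2\beta}\,\epsilon_k(\pi_k)^2\big).$$

For type II, every tied kink has $\varphi_{i,k}\le1/(\sigma_i\sqrt{n_k-1})$. For type III, $\varphi_{i,k}\le1/\zeta_{n_k}=\widetilde O_M(n_k^{-\beta})$. In both cases, $\varphi_{i,k}n_k^{2\beta}=\widetilde O_M(T^\alpha)$.

Lemma D.1 now gives $\mathbb E\sum_k\mathcal L_k=\widetilde O_M(T^\alpha)$. Proposition B.3 and Theorem 5.2 yield the upper bound, uniformly in $B$.

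**Converse.** Apply Theorem 6.1 at a tied kink, choosing one with $\sigma_i=0$ for type III. If $\rho>c_M\sqrt T$, we are done, because $\alpha\le\frac12$. Otherwise, (4) on $M'$ forces

$$\rho\,(\rho+\sigma_i\sqrt T)=\widetilde\Omega_M(T^{2\beta}).$$

This gives $\rho=\widetilde\Omega_M(T^{2\beta-1/2})$ for type II and $\rho=\widetilde\Omega_M(T^\beta)$ for type III. When $\alpha>0$, the term $\log T$ in $\rho$ is negligible. ∎
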